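# Two-layer ReLU Networks Need Biases and $\Theta(\epsilon^{-1/4}\log^{13/8}(1/\epsilon))$ Neurons to Approximate a Non-degenerate zReLU Neuron on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex-valued neuron can express functions that no finite two-layer real-valued ReLU network can. Wu et al. (2026) measured this gap for a non-degenerate zReLU neuron on standard Gaussian inputs. They proved that bias-free ReLU networks of width $n$ have expected square loss $\Omega(n^{-2})$, and conjectured that this order is tight. We determine the optimal loss for the same target and distribution, in every dimension and with no bound on the weights. Without biases the conjecture is false: the optimal loss equals an explicit positive constant for all $n\ge6$. With biases the optimal loss is $\Theta(n^{-4}\log^{13/2}n)$. If each neuron may use an arbitrary locally integrable activation, it is $\Theta(n^{-4})$. All three results are also tight in the phase parameter of the target. The same rates hold for every positively homogeneous piecewise linear function on the plane whose odd part is nonlinear. In particular, two-layer ReLU networks with biases approximate the maximum of three independent standard Gaussians with optimal loss $\Theta(n^{-4}\log^{13/2}n)$.

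**Keywords:** Neural Network Theory, Complex-valued Neuron, Approximation Rate, Lower Bound, Radon Transform

## 1. Introduction

Complex-valued neural networks are used for signals that carry phase, such as radar and audio data. A basic theoretical task is to measure how much they offer beyond real-valued neural networks (RVNNs).

Wu et al. (2023, 2026) studied this task for one neuron with zReLU activation, weight $\boldsymbol v$ and phase parameter $\psi$. Their conclusion that a complex-valued neuron learns more has two halves. The positive half consists of convergence guarantees for gradient descent. The negative half is their Theorem 4: on two-dimensional standard Gaussian inputs, every bias-free two-layer ReLU network of width $n$ has loss at least

$$\frac{\|\boldsymbol v\|^2\min\{2\psi,\pi-2\psi\}^3}{24\pi(n+2)^2}.\tag{1}$$

They conjectured that the order $n^{-2}$ is tight, and listed bias terms and higher dimensions as future work. This leaves two questions.

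*How many real-valued neurons is one complex-valued neuron worth?*

*How much of the gap is caused by the missing biases, and how much by the choice of ReLU?*

We answer both up to absolute constants for standard Gaussian inputs of any even dimension. Table 1 lists the results.

**Table 1:** Optimal loss of two-layer RVNNs of width $n$ on a non-degenerate zReLU neuron. Here $\Lambda=\|\boldsymbol v\|^2\psi(\pi/2-\psi)^3$, and the weights are unrestricted.

| Network | Wu et al. (2026) | This paper |
|---|---|---|
| ReLU without biases | $\Omega(n^{-2})$, conjectured tight | $\Theta(\Lambda)$ (Theorem 1) |
| ReLU with biases | not covered | $\Theta(\Lambda n^{-4}\log^{13/2}n)$ (Theorems 2 and 3) |
| Arbitrary activations | not covered | $\Theta(\Lambda n^{-4})$ (Theorem 4) |

- **Without biases, width does not close the gap.** Theorem 1 computes the optimal loss exactly for $n\ge6$. It does not depend on $n$, which refutes the conjecture.

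- **With biases, the gap closes at rate exactly $n^{-4}\log^{13/2}n$.** This is our main result. Theorem 2 gives the lower bound, and Theorem 3 gives a matching construction. Reaching loss $\epsilon\Lambda$ therefore takes $\Theta(\epsilon^{-1/4}\log^{13/8}(1/\epsilon))$ neurons as $\epsilon\to0$.

- **Other activations save the logarithm and nothing more.** Theorem 4 shows that the best locally integrable activations attain order $n^{-4}$. Theorem 6 extends the three rates to all planar positively homogeneous piecewise linear targets with nonlinear odd part.

The lower bounds apply to the output of every training algorithm. The upper bounds show that good networks exist, and make no claim that gradient descent finds them.

After reviewing earlier work in Section 2 and fixing the setting in Section 3, we treat the three rows of Table 1 in Sections 4, 5 and 6. Section 7 concludes, and the appendices contain the proofs.

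## 2. Related Works

**Complex-valued Neural Networks.** The zReLU activation is due to Guberman (2016). Voigtlaender (2023) characterized the complex activations that give universal approximation, and Zhang et al. (2022) separated complex-reaction networks from RVNNs on radial targets. The closest work is Wu et al. (2023, 2026), from which we take the problem. Eq. (1) is the only earlier bound for this problem that we know of.

**Shallow Networks and Piecewise Linear Targets.** It is known that a bias-free two-layer ReLU network has a linear odd part (see Basri et al., 2019), and Theorem 1 rests on this fact. With biases, $\max\{0,x_1,x_2\}$ still has no exact two-layer representation (Mukherjee and Basu, 2017). Ongie et al. (2020) used Radon-transform duality to show that many piecewise linear functions need infinite weight norm, and McCarty (2023) proved their conjectured characterization. Safran et al. (2024) gave width lower bounds for approximating the maximum in $L^2$ on a cube, assuming exponentially bounded weights. For three Gaussian inputs, we obtain matching bounds with no assumption on the weights.

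**Ridge Approximation.** Optimal rates for sums of ridge functions are known over Sobolev classes (Maiorov, 1999). For individual planar functions, Donoho and Johnstone (1989) studied radial and harmonic targets under the Gaussian measure. Oskolkov (1997) reduced approximation on a disk to quadrature problems through the Chebyshev expansion of Logan and Shepp (1975). Our $n^{-4}$ lower bound follows this approach. The logarithm in Theorem 2 needs a different argument, since it depends on the biases as well as the directions.

We also borrow the proof of the velocity averaging lemma of Golse et al. (1988). Our constructions use ridgelet-type expansions (Candès, 1999), together with standard thresholding and free-knot spline arguments (DeVore, 1998).

## 3. Preliminaries

**Notations.** For $\boldsymbol x\in\mathbb R^{2d}$, let $\boldsymbol x_{\mathbb C}\in\mathbb C^d$ have real part $(x_1,\dots,x_d)$ and imaginary part $(x_{d+1},\dots,x_{2d})$. We write $\tau(t)=\max\{0,t\}$, $\rho(t)=t\log|t|$ and $\boldsymbol u_\alpha=(\cos\alpha,\sin\alpha)$. The indicator function is $\mathbb I$. The odd and even parts of $f$ are $f_{\rm o}(\boldsymbol x)=[f(\boldsymbol x)-f(-\boldsymbol x)]/2$ and $f_{\rm e}=f-f_{\rm o}$. We identify functions that agree almost everywhere. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\asymp B$ means that it holds in both directions.

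**The Target.** The complex-valued neuron is

$$f_{\boldsymbol v,\psi}(\boldsymbol x)=\mathrm{Re}(z)\,\mathbb I(|\arg z|\le\psi),\qquad z=\boldsymbol v_{\mathbb C}^\top\overline{\boldsymbol x}_{\mathbb C}.$$

It is *non-degenerate* if $\boldsymbol v\ne\mathbf 0$ and $0<\psi<\pi/2$. After an orthogonal change of coordinates it equals $\|\boldsymbol v\|x_1\mathbb I(|x_2|\le x_1\tan\psi)$, which is a linear function cut off to a wedge. We put $\Lambda=\|\boldsymbol v\|^2\psi(\pi/2-\psi)^3$.

**The Networks.** We consider three classes of width $n$:

$$\mathcal N_n^0=\Big\{\sum_{i=1}^na_i\tau(\boldsymbol w_i^\top\boldsymbol x)\Big\},\quad \mathcal N_n^{\rm b}=\Big\{\sum_{i=1}^na_i\tau(\boldsymbol w_i^\top\boldsymbol x-b_i)\Big\},\quad \mathcal N_n^{\rm any}=\Big\{\sum_{i=1}^nh_i(\boldsymbol w_i^\top\boldsymbol x)\Big\}.$$

All parameters are arbitrary, and each $h_i:\mathbb R\to\mathbb R$ is any locally integrable Borel function. For $\bullet\in\{0,{\rm b},{\rm any}\}$, the optimal loss is

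$$L_n^\bullet(f)=\inf_{N\in\mathcal N_n^\bullet}\frac12\,\mathbb E_{\boldsymbol x\sim\mathcal N(\mathbf 0,\mathbf I)}\big[(N(\boldsymbol x)-f(\boldsymbol x))^2\big].$$

## 4. Without Biases, Width Does Not Close the Gap

We begin with the networks considered in the conjecture.

**Theorem 1** *Let $d\ge1$, let $f_{\boldsymbol v,\psi}$ be non-degenerate, and put $p_\psi=(2\psi+\sin2\psi)/\pi$. Then*

$$L_n^0(f_{\boldsymbol v,\psi})\ge\frac{\|\boldsymbol v\|^2}{8}\,p_\psi(1-p_\psi)$$

*for all $n\ge1$, with equality for $n\ge6$. Moreover, $L_n^0(f_{\boldsymbol v,\psi})\asymp\Lambda$ for all $n\ge1$, with absolute constants.*

Theorem 1 removes the factor $(n+2)^{-2}$ from Eq. (1), and improves $\psi^3$ to $\psi$ for narrow wedges. A bias-free network can fit the even part of the target arbitrarily well, but it can offer only a linear function for the odd part. The proof is in Appendix B.

## 5. With Biases, the Optimal Rate Is $n^{-4}\log^{13/2}n$

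Biases remove the parity obstruction, so the loss tends to zero. Subsections 5.1 and 5.2 determine how fast.

### 5.1 A Lower Bound for Unrestricted Weights

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $d\ge1$, all $n\ge2$ and every non-degenerate $f_{\boldsymbol v,\psi}$,*

$$L_n^{\rm b}(f_{\boldsymbol v,\psi})\ge c\,\Lambda\,\frac{\log^{13/2}n}{n^4}.$$

Thus the advantage of the complex-valued neuron survives the addition of biases, and it is polynomial in the accuracy.

**Challenges.** The target is itself piecewise linear, so counting linear pieces along lines gives nothing. Its discontinuity does not give a bound either, since two ReLUs with large weights reproduce a jump along a whole line. The difficulty lies at the apex of the wedge, where two edges end. Moreover, neurons with huge weights may nearly cancel, so a test function has to be exactly orthogonal to each of them.

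The proof builds a function that is orthogonal to a given network and correlated with the target. Regard a neuron as a point $(\alpha,b)$, given by its direction and bias. In these coordinates the target has a density proportional to $1/b$, which is equally heavy on each dyadic scale of $b$. We use $J\asymp\log n$ scales, with $K\asymp n/J$ basis functions on each, and remove all the neurons by one orthogonal projection. This keeps a correlation of order $J$.

The test function is supported on a disk of radius $R=\sqrt{\log n}$, but is concentrated on the unit disk. Averaging over a shear parameter reduces its norm, and the resulting bound is $JR^3/K^4\asymp J^5R^3/n^4$. This explains the exponent $13/2=5+3/2$. Appendix C contains the proof.

### 5.2 A Matching Construction

**Theorem 3** *There is an absolute constant $C$ such that, for all $d\ge1$, all $n\ge2$ and every non-degenerate $f_{\boldsymbol v,\psi}$,*

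$$L_n^{\rm b}(f_{\boldsymbol v,\psi})\le C\,\Lambda\,\frac{\log^{13/2}n}{n^4}.$$

So Theorem 2 cannot be improved in either $n$ or $\psi$.

**Challenges.** Ridge functions of many scales and directions overlap near the apex, and adding their errors by the triangle inequality loses too much. The directions must also be fine enough for the expansion to remain accurate out to distance $\sqrt{\log n}$.

We first use the sampling theorem to expand the odd part of the target exactly, on a strip of width about $\sqrt{\log n}$, in band-limited ridge functions. We then expand each profile in mean-zero atoms made of four ReLUs, and keep the atoms with the largest coefficients. The discarded atoms are nearly orthogonal, which gives the sharp logarithm. See Appendix D for the proof.

## 6. Other Activations Save Only the Logarithm

### 6.1 Approximating a Complex-valued Neuron with Arbitrary Activations

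**Theorem 4** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, all $n\ge2$ and every non-degenerate $f_{\boldsymbol v,\psi}$,*

$$c\,\Lambda\,n^{-4}\le L_n^{\rm any}(f_{\boldsymbol v,\psi})\le C\,\Lambda\,n^{-4}.$$

The lower bound covers sigmoid, GELU and learned activations alike. The upper bound uses the activation $\rho(t)=t\log|t|$ and a bounded number of ReLUs, all without biases. The Hilbert transform turns linear splines into sums of translates of $\rho$, so the construction reduces to one-dimensional spline approximation. Appendix E gives the proof.

### 6.2 Approximating Other Piecewise Linear Targets

**Definition 5** *A function on $\mathbb R^2$ is a fan function if finitely many rays from the origin divide the plane into sectors on each of which it is linear. Continuity is not required.*

**Theorem 6** *Let $f$ be a fan function. If $f_{\rm o}$ is linear, then $L_n^0(f)=0$ for all large $n$. Otherwise, for $n\ge2$ and with constants depending on $f$,*

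$$L_n^0(f)\asymp1,\qquad L_n^{\rm b}(f)\asymp n^{-4}\log^{13/2}n,\qquad L_n^{\rm any}(f)\asymp n^{-4}.$$

*The last two estimates also hold for $\max\{x_1,x_2,x_3\}$ on $\mathbb R^3$.*

The proof is in Appendix F.

**Summary.** For a fan function on Gaussian inputs, a nonlinear odd part has three separate costs. Using one hidden layer costs $n^{-4}$. Using ReLU multiplies this by $\log^{13/2}n$. Removing the biases as well makes the loss constant.

## 7. Conclusions and Prospects

We have determined how well two-layer RVNNs approximate a non-degenerate zReLU neuron on standard Gaussian inputs. The conjectured order $n^{-2}$ is too small without biases and too large with them.

It remains open how wide an RVNN must be for gradient descent to reach a given loss. Our construction approximates the jumps with very large weights, so the optimal rate under a norm constraint is also of interest. A further question is the cost of approximating a sum of many complex-valued neurons.

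## Appendix A. Useful Lemmas

### A.1 Reduction to Model Problems

**Lemma 7** *Let $f=\ell\,\mathbb I(\ell_1>0,\ell_2>0)$ for linear forms $\ell$ and $\ell_1,\ell_2\ne0$. For any linear form $\ell'$, the function $f_{\rm e}+\ell'$ lies in the Gaussian $L^2$ closure of $\mathcal N_6^0$.*

**Proof.** We have $f_{\rm e}=\frac12\ell\,[\mathbb I(\ell_1>0)+\mathbb I(\ell_2>0)-1]$. As $\epsilon\to0$, the quotient $[\tau(\ell_i+\epsilon\ell)-\tau(\ell_i)]/\epsilon$ tends to $\ell\,\mathbb I(\ell_i>0)$ almost everywhere, and it is dominated by $|\ell|$. The remaining linear term takes two neurons. □

Put $\varepsilon_n^{\rm b}=n^{-4}\log^{13/2}n$ and $\varepsilon_n^{\rm any}=n^{-4}$. In coordinates $(s,y)$, define

$$F_1=y\,\mathbb I(|s|\le|y|),\qquad F_2=s\,\mathbb I(|s|\le|y|),\qquad \|G\|_*^2=\iint_{\mathbb R^2}|G|^2e^{-y^2/2}\,ds\,dy.$$

For $\bullet\in\{{\rm b},{\rm any}\}$, consider two statements.

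- **(L$^\bullet$)** Every odd nonlinear fan function $F$ has a constant $c_F>0$ with $L_n^\bullet(F)\ge c_F\varepsilon_n^\bullet$ for all large $n$.
- **(U$^\bullet$)** For $F\in\{F_1,F_2\}$ and all large $n$, we have $\inf_{N\in\mathcal N_n^\bullet}\|N-F\|_*^2\lesssim\varepsilon_n^\bullet$.

**Lemma 8** *For all $n\ge2$ and with absolute constants, (L$^\bullet$) implies $L_n^\bullet(f_{\boldsymbol v,\psi})\gtrsim\Lambda\varepsilon_n^\bullet$, and (U$^\bullet$) implies $L_n^\bullet(f_{\boldsymbol v,\psi})\lesssim\Lambda\varepsilon_n^\bullet$.*

**Proof.** Both classes are preserved by linear changes of variables and by fixing some of the coordinates. By Fubini's theorem and scaling, we may assume $d=1$ and $f=x_1\mathbb I(|x_2|\le x_1\tan\psi)$. Taking odd parts is an orthogonal projection that at most doubles the width. Together with Lemma 7, this gives

$$L_{2n}^\bullet(f_{\rm o})\le L_n^\bullet(f)\le L_{n-6}^\bullet(f_{\rm o})\qquad(n>6).$$

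Let $a=\min\{\tan\psi,\cot\psi\}$.

- If $\psi\le\pi/4$, put $(x_1,x_2)=(y,as)$. Then $f_{\rm o}=F_1/2$.
- If $\psi>\pi/4$, put $(x_1,x_2)=(as,y)$. Then $f_{\rm o}=x_1/2-aF_2/2$, and the linear term costs two neurons.

In both cases the Gaussian density becomes $\frac a{2\pi}e^{-(y^2+a^2s^2)/2}$. It lies between $\frac a{2\pi}e^{-(y^2+s^2)/2}$ and $\frac a{2\pi}e^{-y^2/2}$. The bounds for $F_1$ and $F_2$ therefore transfer with the factors $a$ and $a^3$, respectively. In each case the factor is comparable to $\psi(\pi/2-\psi)^3$.

This proves the claims above an absolute threshold on $n$. Below the threshold, the lower bound follows by monotonicity. The upper bound follows from Eq. (6) in Appendix B. □

### A.2 Test Functions on the Disk

Let $\mathbb D$ be the unit disk and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We call a trigonometric polynomial $P(\alpha,t)=\sum\widehat P(m,k)e^{\mathrm i(m\alpha+kt)}$ *admissible* if all its frequencies satisfy $|k|\ge|m|+7$. Let $H$ multiply $\widehat P(m,k)$ by $-\mathrm i\,\mathrm{sgn}(k)$. On admissible polynomials, $H$ commutes with multiplication by trigonometric polynomials in $t$ of degree at most 6.

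Let $\partial=(\cos t)^{-1}\partial_t$, which is differentiation in $b=\sin t$. By induction,

$$\partial^p(P\cos^6t)=\sum_{q\le p}a_{pq}(t)\,\partial_t^qP\qquad(p\le3),\tag{2}$$

where the $a_{pq}$ are fixed trigonometric polynomials of degree at most $6-p$ that are divisible by $\cos^{6-2p}t$.

For admissible $P$, put $Q=P\cos^6t$ and $G=\partial^3(\cos^6t\cdot HP)$. With $t_{\boldsymbol x}(\alpha)=\arcsin(\boldsymbol u_\alpha^\top\boldsymbol x)$, define

$$\Phi_P(\alpha,\sin t)=Q(\alpha,t)-Q(\alpha,\pi-t)-Q(\alpha+\pi,\pi+t)+Q(\alpha+\pi,-t),\qquad|t|\le\pi/2,\tag{3}$$

$$g_P(\boldsymbol x)=\frac1{2\pi}\int_{\mathbb T}\big[G(\alpha,t_{\boldsymbol x}(\alpha))+G(\alpha,\pi-t_{\boldsymbol x}(\alpha))\big]\,d\alpha,\qquad\boldsymbol x\in\mathbb D.\tag{4}$$

**Lemma 9** *The function $g_P$ is a polynomial, and $\|g_P\|_{L^2(\mathbb D)}^2\lesssim\sum|k|^5|\widehat P(m,k)|^2$. For every integrable $h$ on $[-1,1]$,*

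$$\int_{\mathbb D}h(\boldsymbol u_\alpha^\top\boldsymbol x)\,g_P(\boldsymbol x)\,d\boldsymbol x=\int_{-1}^1h(b)\,\partial_b^2\Phi_P(\alpha,b)\,db.$$

*In particular, $g_P$ integrates to zero against affine functions. Its integral against $\tau(\boldsymbol u_\alpha^\top\boldsymbol x-b)$ is $\Phi_P(\alpha,b)$ if $|b|<1$, and zero otherwise.*

**Proof.** Let $U_k(\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$ be the Chebyshev polynomials of the second kind. Integrating along a chord gives the classical identity

$$\int_{\mathbb D\cap\{\boldsymbol u_\alpha^\top\boldsymbol x=\cos\vartheta\}}U_k(\boldsymbol u_\beta^\top\boldsymbol x)=\frac{2\sin((k+1)\vartheta)}{k+1}\,U_k(\cos(\alpha-\beta)),\qquad0\le\vartheta\le\pi.$$

Indeed, $\boldsymbol u_\beta^\top\boldsymbol x$ moves linearly between $\cos(\vartheta\pm(\alpha-\beta))$ on the chord, and $U_k(b)$ has antiderivative $\cos((k+1)\arccos b)/(k+1)$.

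For $|m|\le k$, put $Z_{k,m}(\boldsymbol x)=\int_{\mathbb T}e^{\mathrm im\beta}U_k(\boldsymbol u_\beta^\top\boldsymbol x)\,d\beta$. This vanishes unless $k-m$ is even. When $k-m$ is even, its integral over the chord is

$$\frac{4\pi}{k+1}\sin((k+1)\vartheta)\,e^{\mathrm im\alpha},$$

because $U_k(\cos\omega)=\sum_{q=0}^ke^{\mathrm i(k-2q)\omega}$. Integrating against $e^{-\mathrm im'\alpha}U_{k'}(b)\,d\alpha\,db$ shows that these polynomials are orthogonal on $\mathbb D$, with $\|Z_{k,m}\|^2=4\pi^3/(k+1)$.

By Eq. (2), we have $G=\partial H\partial^2Q$, and $\partial^2Q$ is a combination of monomials $e^{\mathrm im\alpha+\mathrm ik(t-\pi/2)}$ with $|m|<|k|$. Such a monomial contributes $-\mathrm ikZ_{|k|-1,m}/\pi$ to Eq. (4). Hence

$$\|g_P\|^2\lesssim\sum|k|\,|\widehat{\partial^2Q}(m,k)|^2\lesssim\sum|k|^5|\widehat P(m,k)|^2.$$

The chord integral of this contribution is $-4\mathrm i\sin(k\vartheta)e^{\mathrm im\alpha}$ if $k+m$ is odd, and zero otherwise. This equals the four-term combination in Eq. (3) applied to the monomial at $t=\pi/2-\vartheta$. That combination commutes with $\partial^2$, so the chord integrals of $g_P$ are $\partial_b^2\Phi_P$. Fubini's theorem gives the stated identity. The last claims follow by integration by parts, since $\Phi_P$ and $\partial_b\Phi_P$ vanish at $b=\pm1$. □

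**Lemma 10** *Let $F$ be an odd nonlinear fan function. There are trigonometric polynomials $S(\alpha)$ and $\Gamma(\alpha)$, where $\Gamma$ has mean 1, with the following property. If a trigonometric polynomial $P^\circ$ vanishes at $t=0$ and $t=\pi$, and $P=SP^\circ$ is admissible, then*

$$\int_{\mathbb D}F\,g_P=\iint_{\mathbb T^2}\Gamma(\alpha)\,P^\circ(\alpha,t)\cos^6t\,\cot t\;d\alpha\,dt.$$

**Proof.** Write $F(r\boldsymbol u_\theta)=r\sum_{m\text{ odd}}\widehat F(m)e^{\mathrm im\theta}$. On the unit circle, $\partial_\theta^2F+F$ is a finite combination of point masses and their first derivatives. Therefore

$$E(m)=-\frac{\sin(m\pi/2)}{2\pi}\,(m^2-1)\widehat F(m)$$

is a finite sum of terms $(a+a'm)e^{\mathrm im\omega}$. It is not identically zero, because $F$ is nonlinear. It satisfies a nontrivial finite recurrence $\sum_qS_qE(m-q)=0$ on $\mathbb Z$.

Put $c_m=\mathrm{sgn}(m)E(m)$. This sequence satisfies the recurrence for all large $|m|$. It cannot satisfy it for every $m$, since it would then equal both $E$ and $-E$. So the formal product of $S=\sum S_qe^{\mathrm iq\alpha}$ and $c=\sum c_me^{\mathrm im\alpha}$ is a nonzero trigonometric polynomial. Multiplying $S$ by a suitable monomial, we arrange that $\Gamma=2Sc$ has mean 1.

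The series $\log|\cos\alpha|=-\log2-\sum_{q\ge1}(-1)^q\cos(2q\alpha)/q$ gives, for odd $m$ with $|m|\ge3$,

$$\int_{\mathbb T}e^{\mathrm im\alpha}\rho(r\cos(\alpha-\theta))\,d\alpha=\frac{2\pi(-1)^{(|m|+1)/2}}{m^2-1}\,re^{\mathrm im\theta}.$$

The polynomial $g_P$ has finitely many angular frequencies and annihilates linear functions. We may therefore replace $F$ by $\int c^*(\alpha)\rho(\boldsymbol u_\alpha^\top\boldsymbol x)\,d\alpha$, where $c^*$ is any sufficiently long truncation of $c$. Since $\Phi_P(\alpha,0)=0$, Lemma 9 and two integrations by parts yield

$$\int_{\mathbb D}Fg_P=\int_{\mathbb T}c^*(\alpha)\int_{-1}^1\frac{\Phi_P(\alpha,b)}b\,db\,d\alpha=2\iint_{\mathbb T^2}c^*Q\cot t\;d\alpha\,dt.$$

The last equality uses Eq. (3) and $c^*(\alpha+\pi)=-c^*(\alpha)$. Finally, $2Sc^*$ and $\Gamma$ agree on all frequencies that contribute to the integral. □

We also need an elementary identity. If $k>0$ is even and $V$ is a trigonometric polynomial of degree less than $k$, then

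$$\int_{\mathbb T}V(t)\sin(kt)\cot t\,dt=\pi\,[V(0)+V(\pi)].\tag{5}$$

It holds because $\int_{\mathbb T}\sin(qt)\cot t\,dt$ equals $2\pi$ for even $q>0$ and zero for odd $q$.

## Appendix B. Proof of Theorem 1

**Proof.** Assume $f=x_1\mathbb I(|x_2|\le x_1\tan\psi)$. Then $f_{\rm o}=\frac12x_1\mathbb I(|x_2|\le|x_1|\tan\psi)$. Polar integration gives $\mathbb E[f_{\rm o}^2]=p_\psi/4$ and $\mathbb E[f_{\rm o}x_1]=p_\psi/2$. By symmetry, $\mathbb E[f_{\rm o}x_k]=0$ for $k\ge2$. The linear function closest to $f_{\rm o}$ is thus $p_\psi x_1/2$, at squared distance $p_\psi(1-p_\psi)/4$.

Every $N\in\mathcal N_n^0$ has a linear odd part, since $\tau(t)-\tau(-t)=t$. Odd and even functions are orthogonal, so the lower bound follows. For $n\ge6$, Lemma 7 lets us approach $f_{\rm e}+p_\psi x_1/2$, which gives equality.

Finally, $p_\psi\asymp\psi$ and $1-p_\psi\asymp(\pi/2-\psi)^3$. The networks $0$ and $\tau(x_1)$ show that

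$$L_1^0(f)\le\tfrac14\min\{p_\psi,1-p_\psi\}\asymp\psi(\pi/2-\psi)^3.\tag{6}$$

Scaling by $\|\boldsymbol v\|^2$ completes the proof. □

## Appendix C. Proof of Theorem 2

We give the main argument first, and prove two estimates for the test function in Subsection C.1.

**Proof of Theorem 2.** By Lemma 8, it suffices to prove (L$^{\rm b}$). Fix an odd nonlinear fan function $F$, and take $S$ and $\Gamma$ from Lemma 10. Constants may depend on $F$, and $n$ is large.

Let $N\in\mathcal N_n^{\rm b}$ have loss $L$. Put $R=\sqrt{\log n}$ and $N_R(\boldsymbol x)=N(R\boldsymbol x)/R$. By the homogeneity of $F$,

$$\int_{\|\boldsymbol x\|\le1/R}(F-N_R)^2\lesssim R^{-4}L,\qquad\int_{\mathbb D}(F-N_R)^2\lesssim n^{1/2}L.\tag{7}$$

By Lemma 9, there is a set $\mathcal Z\subset\mathbb T^2$ of at most $4n$ points such that $\int_{\mathbb D}N_R\,g_P=0$ whenever an admissible $P$ vanishes on $\mathcal Z$.

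**Step 1: construction of the test polynomials.** Let $\mathcal J=\{j\in\mathbb N:n^{1/4}\le2^j\le n^{1/2}\}$ and $J=|\mathcal J|\asymp\log n$. Let $K$ be the power of two in $[C_1n/J,\,2C_1n/J)$, where the constant $C_1$ is chosen in Step 3. For $j\in\mathcal J$ and $M=2^j$, define

$$D_M(t)=\frac{64}M\sum_{q=0}^{M/64-1}e^{\mathrm iqt},\qquad A_M(t)=\sin^8(Mt/2)\,D_M(t)^8.$$

We represent $t$ in $[-\pi,\pi]$. The geometric sum formula gives $|D_M^{(p)}(t)|\lesssim M^p(1+M|t|)^{-1}$. Hence

$$|A_M^{(p)}(t)|\lesssim M^p\min\{(M|t|)^4,(M|t|)^{-8}\}\qquad(0\le p\le4),\tag{8}$$

and $\overline{A_M}(t)\sin(Mt/2)$ satisfies the same bound.

An index is a triple $a=(j,k,\nu)$ of integers with

$$j\in\mathcal J,\qquad k\in M\mathbb Z\cap[2jK,(2j+1)K),\qquad0\le\nu<M/64.$$

Each scale $j$ has $K/64$ indices. For a shear parameter $\gamma$ with $|\gamma|\le1/(2R)$, put

$$\varphi_a=K^{-1/2}A_M(t)\,e^{\mathrm i[kt+(\lfloor\gamma k\rfloor+\nu)\alpha]},\qquad\widetilde\varphi_a=\overline{\varphi_a}\,\sin(Mt/2).$$

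Let $\Pi$ be the orthogonal projection onto the space of vectors $(z_a)$ for which $\sum_az_a\varphi_a$ vanishes on $\mathcal Z$. Then $\mathrm{rank}(I-\Pi)\le4n$. Define

$$P_\gamma=S(\alpha)\sum_{a,a'}\Pi_{aa'}\varphi_a\widetilde\varphi_{a'},\qquad P_*=R\int_{-1/(2R)}^{1/(2R)}P_\gamma\,d\gamma.$$

Each $P_\gamma$ vanishes on $\mathcal Z$, and each $\varphi_a$ vanishes at $t=0$ and $t=\pi$. The dependence on $\gamma$ is piecewise constant, so $P_*$ is a finite convex combination of the $P_\gamma$.

**Step 2: the polynomials are admissible.** Let $(m,\kappa)$ be a frequency of $S\varphi_a\widetilde\varphi_{a'}$, where $a'=(j',k',\nu')$. Let $M=\max\{2^j,2^{j'}\}$. Then $|\kappa-(k-k')|\le9M$.

If $j=j'$, then $\kappa$ is within $M/8$ of $M(\mathbb Z+\frac12)$. If $j\ne j'$, then $|\kappa|\ge K-9M$. In both cases $|\kappa|\ge3M/8$, and so $|k-k'|\le25|\kappa|$. Consequently,

$$|m|\le|\gamma||k-k'|+\frac M{64}+1+\deg S\le\Big(\frac{25}{2R}+\frac1{24}\Big)|\kappa|+1+\deg S\le|\kappa|-7.$$

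**Step 3: the correlation with the target has order $J$.** Lemma 10 gives $\int Fg_{P_\gamma}=\mathrm{tr}(\Pi T)$, where

$$T_{a'a}=\iint\Gamma\,\varphi_a\widetilde\varphi_{a'}\cos^6t\,\cot t\;d\alpha\,dt.$$

Write $\sin^{17}x=\sum_{q=0}^8s_q\sin((2q+1)x)$. Dividing by $\sin x$ and taking means shows that $\sum s_q=2^{-16}\binom{16}8$. Apply Eq. (5) with $V=|D_M|^{16}\cos^6t$, for which $V(0)=1$ and $V(\pi)=0$. This gives $T_{aa}=2\pi^2K^{-1}\sum s_q$. Thus $\mathrm{tr}\,T=c_0J$ for an absolute constant $c_0>0$.

We next show that $\|T\|_{\rm op}\lesssim1/K$. Write

$$\sum_az_a\varphi_a=K^{-1/2}\sum_jA_{2^j}(t)\,Y_j(\alpha,t).$$

Each $Y_j$ has period $2\pi/M$ in $t$, where $M=2^j$. The integral of $|Y_j|^2$ over $\alpha$ and one period in $t$ is $4\pi^2M^{-1}\sum|z_a|^2$, summed over the indices at scale $j$.

By Eq. (8), $\sum_j|A_{2^j}|\lesssim1$. Since $|\sin(Mt/2)|\le M|\sin t|/2$, we also have $|A_M|/|\sin t|\lesssim M(1+M|t|)^{-8}$. Cauchy–Schwarz in $j$, followed by summation over periods, gives

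$$\iint\frac{|\sum_az_a\varphi_a|^2}{|\sin t|}\lesssim\frac1K\sum_j\iint\frac{|A_{2^j}|}{|\sin t|}|Y_j|^2\lesssim\frac{\|z\|^2}K.$$

The same holds for the $\widetilde\varphi_a$. Hence $\|T\|_{\rm op}\le C_2/K$, with $C_2$ independent of $C_1$. It follows that $|\mathrm{tr}((I-\Pi)T)|\le4nC_2/K$. Choosing $C_1=8C_2/c_0$ and averaging over $\gamma$, we obtain

$$\mathrm{Re}\int_{\mathbb D}(F-N_R)\,g_{P_*}\ge c_0J/2.\tag{9}$$

**Step 4: the loss is large.** Split the integral in Eq. (9) at $\|\boldsymbol x\|=1/R$. By Eq. (7) and Lemmas 11 and 12 below,

$$J\lesssim\sqrt L\,\Big(R^{-3/2}J^{1/2}K^2+n^{7/4}\log^4n\Big).$$

The first term dominates for large $n$. Therefore $L\gtrsim JR^3K^{-4}\asymp n^{-4}\log^{13/2}n$. □

### C.1 Estimates for the Test Function

Let $X=\partial_\alpha-\gamma\partial_t$ and

$$W(t)=\sum_{j\in\mathcal J}\min\{(2^j|t|)^6,(2^j|t|)^{-6}\}.$$

Note that $W\lesssim1$. Both lemmas rely on the pointwise bound

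$$|\partial_t^pX^qP_\gamma(\alpha,t)|\lesssim K^p|t|^{-q}\,W(t)\qquad(p+q\le4,\ t\ne0).\tag{10}$$

To prove it at $t=t_0$, put $k_0=2K\log_2(1/|t_0|)$. Locally, multiply every $\varphi_a$ by $e^{-\mathrm ik_0(t+\gamma\alpha)}$ and every $\widetilde\varphi_a$ by the reciprocal. This does not change $P_\gamma$.

At scale $M$, put $z=M|t_0|$. Applying $X$ to a modified exponential multiplies it by $O(M)$. Applying $\partial_t$ multiplies it by a factor of size $|k-k_0|\lesssim K(1+|\log z|)$. By Eq. (8) and $M\le K$, the derivative $\partial_t^pX^q$ of each modified function is bounded at $t_0$ by a constant times

$$K^{p-1/2}M^q(1+|\log z|)^p\min\{z^4,z^{-8}\}\lesssim K^{p-1/2}|t_0|^{-q}\min\{z^3,z^{-3}\}.$$

The vector of these derivatives, over all indices, thus has Euclidean norm $\lesssim K^p|t_0|^{-q}W(t_0)^{1/2}$. The Leibniz rule and $\|\Pi\|_{\rm op}\le1$ give Eq. (10).

**Lemma 11** *We have $\|g_{P_*}\|_{L^2(\mathbb D)}^2\lesssim RJK^4$.*

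**Proof.** Take a smooth dyadic partition of unity $\{\chi_\lambda\}$ on $\mathbb T\setminus\{0\}$, with $\lambda\in\{1,\frac12,\frac14,\dots\}$. Here $\chi_\lambda$ is supported where $|t|\asymp\lambda$, and $|\chi_\lambda^{(p)}|\lesssim\lambda^{-p}$. Fix $\lambda$, and put $B_\gamma=\chi_\lambda P_\gamma$ and $B_*=\chi_\lambda P_*$.

Since $W(\lambda)\lesssim\min\{1,(K\lambda)^6\}$, Eq. (10) gives, for $p\le3$,

$$\|\partial_t^pB_\gamma\|_2^2+\lambda^2\|\partial_t^pXB_\gamma\|_2^2\lesssim\lambda(K+\lambda^{-1})^{2p}W(\lambda)^2\lesssim\lambda K^{2p}W(\lambda).\tag{11}$$

The operator $X$ multiplies the coefficient at $(m,k)$ by $\mathrm i(m-\gamma k)$. For $k\ne0$,

$$\int_{\mathbb R}\frac{d\gamma}{1+\lambda^2(m-\gamma k)^2}=\frac\pi{\lambda|k|}.$$

Cauchy–Schwarz in $\gamma$ therefore yields

$$|\widehat{B_*}(m,k)|^2\le\frac{\pi R}{\lambda|k|}\cdot R\int_{-1/(2R)}^{1/(2R)}\Big(|\widehat{B_\gamma}(m,k)|^2+\lambda^2|\widehat{XB_\gamma}(m,k)|^2\Big)\,d\gamma.$$

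For $p\in\{2,3\}$, multiply by $k^{2p}$ and sum over $(m,k)$. Using $|k|^{2p-1}\le K^{2p-1}+k^{2p}/K$ and Eq. (11), we get

$$\|\partial_t^pB_*\|_2^2\lesssim RK^{2p-1}W(\lambda).$$

The supports of the $\chi_\lambda$ have bounded overlap, and $\sum_\lambda W(\lambda)\lesssim J$. Hence $\|\partial_t^pP_*\|_2^2\lesssim RJK^{2p-1}$. By Lemma 9 and Cauchy–Schwarz,

$$\|g_{P_*}\|^2\lesssim\|\partial_t^2P_*\|_2\,\|\partial_t^3P_*\|_2\lesssim RJK^4.\qquad\square$$

**Lemma 12** *If $1/R\le\|\boldsymbol x\|\le1$, then $|g_{P_*}(\boldsymbol x)|\lesssim n^{3/2}\log^4n$.*

**Proof.** It suffices to treat each $P_\gamma$. On polynomials of degree at most $n^2$ in $t$, the operator $H$ increases the supremum norm by a factor $O(\log n)$. This is the $L^1$ bound for the conjugate Dirichlet kernel.

From the definition of $\mathcal J$, we have $|t|^6W(t)\lesssim n^{-3/2}$, and $|t|^{-q}W(t)\lesssim n^{3/2}$ for $q\le3$. The operator $H$ commutes with $X$ and $\partial_t$. By admissibility, it also commutes with multiplication by $(1-e^{\mathrm it})^6$. So Eq. (10) and $K\le n$ give, for $p,q\le3$,

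$$|t|^6|\partial_t^pHP_\gamma|\lesssim n^{3/2}\log n,\qquad|X^qHP_\gamma|\lesssim n^{3/2}\log n.\tag{12}$$

Write $\boldsymbol x=r\boldsymbol u_\theta$. Take a fixed smooth cutoff $\chi(\alpha-\theta)$ that equals 1 where $|\cos(\alpha-\theta)|\le1/4$ and vanishes where $|\cos(\alpha-\theta)|\ge1/2$.

Consider the second term of Eq. (4), and the first term multiplied by $1-\chi$. In both, the argument $t$ is at distance at least $1/(4R)$ from $2\pi\mathbb Z$. By Eq. (2) and the first bound in Eq. (12), these parts are $O(R^6n^{3/2}\log n)$.

On the support of $\chi$, the derivatives of $t_{\boldsymbol x}$ up to order four are bounded, and

$$|t_{\boldsymbol x}'+\gamma|\ge\frac{\sqrt3}2r-\frac1{2R}\ge\frac1{3R}.$$

Along the curve $t=t_{\boldsymbol x}(\alpha)$ we have $\frac d{d\alpha}=X+(t'_{\boldsymbol x}+\gamma)\partial_t$. Thus, for a smooth function $B$ evaluated on the curve and a smooth weight $\omega$ supported within the support of $\chi$,

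$$\int\omega\,\partial_tB\,d\alpha=-\int\Big(\frac\omega{t'_{\boldsymbol x}+\gamma}\Big)'B\,d\alpha-\int\frac\omega{t'_{\boldsymbol x}+\gamma}\,XB\,d\alpha.$$

Apply this at most three times to each term of Eq. (2). Only terms $X^qHP_\gamma$ with $q\le3$ remain, and their weights are $O(R^6)$. The second bound in Eq. (12) and $R^6=\log^3n$ finish the proof. □

## Appendix D. Proof of Theorem 3

We use the Fourier transform $\widehat h(\xi)=\int h(s)e^{-\mathrm i\xi s}ds$. The building block is

$$\Psi(t)=\tau(t)-3\tau(t-1)+3\tau(t-2)-\tau(t-3).$$

It is supported on $[0,3]$, and $|\widehat\Psi(\xi)|=|1-e^{-\mathrm i\xi}|^3/\xi^2\lesssim\min\{|\xi|,\xi^{-2}\}$. An *atom* is a function

$$\Psi_{l,\beta,k}(s,y)=2^{l/2}\Psi(2^l(s-\beta y)-k),\qquad l,k\in\mathbb Z,\ \beta\in\mathbb R,$$

and it costs four neurons. Two lemmas about atoms are proved in Subsection D.1.

**Proof of Theorem 3.** By Lemma 8, it suffices to prove (U$^{\rm b}$). Let $F\in\{F_1,F_2\}$ and $F_0(s)=F(s,1)$, so that $F(s,y)=yF_0(s/y)$. Fix a large integer $m$, and put $R=\sqrt{20\log m}$.

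**Step 1: an exact ridge expansion for $|y|\le R$.** The Fourier transform of $F$ in $s$ is

$$\widehat F(\xi,y)=y|y|\widehat F_0(\xi y)=\frac{E(\xi y)}{\mathrm i\xi|\xi|},\qquad\text{where }E(\omega)=\mathrm i\omega|\omega|\widehat F_0(\omega).$$

Let $\zeta$ be real, smooth and even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put $\chi(\xi)=\zeta(\xi)-\zeta(2\xi)$, so that $\sum_{j\in\mathbb Z}\chi(2^{-j}\xi)=1$ for $\xi\ne0$. Define a real Schwartz function $\phi$ by $\widehat\phi(\xi)=\chi(\xi)/(\mathrm i\xi|\xi|)$.

Let $\delta_j=2^{-j-1}/R$ and $\mathcal B_j=\delta_j(\mathbb Z+\frac12)$. Define a real function $e_j$ by $\widehat{e_j}(\omega)=\zeta(\delta_j\omega)E(\omega)$. This transform is supported inside $[-\pi/\delta_j,\pi/\delta_j]$, where it has the Fourier series

$$\widehat{e_j}(\omega)=\sum_{\beta\in\mathcal B_j}\delta_je_j(\beta)e^{-\mathrm i\beta\omega}.$$

The series converges absolutely by Step 2. If $\chi(2^{-j}\xi)\ne0$ and $|y|\le R$, then $|\xi y|\le1/\delta_j$, so $E(\xi y)=\widehat{e_j}(\xi y)$. Hence, for each $|y|\le R$ and in $L^2(ds)$,

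$$F=\sum_{j\in\mathbb Z}\sum_{\beta\in\mathcal B_j}w_{j\beta}\,2^{j/2}\phi(2^j(s-\beta y)),\qquad w_{j\beta}=(2R)^{3/2}\delta_j^{5/2}e_j(\beta).\tag{13}$$

**Step 2: few coefficients are large.** Define $\kappa_j$ by $\widehat{\kappa_j}(\omega)=-\mathrm i\,\mathrm{sgn}(\omega)\zeta(\delta_j\omega)$. Integration by parts on the two half-lines gives $|\kappa_j^{(p)}(x)|\lesssim(\delta_j+|x|)^{-1-p}$ for $p\le2$.

We have $e_j=F_0''*\kappa_j=F_0*\kappa_j''$. Here $F_0$ is bounded and supported on $[-1,1]$, and $F_0''$ consists of point masses and their first derivatives at $\pm1$. Put $\Delta=\delta_j+\mathrm{dist}(\beta,\{\pm1\})$. Using the first formula when $\Delta\le4$ and the second otherwise, we get

$$|e_j(\beta)|\lesssim\min\{\Delta^{-2},\Delta^{-3}\}.$$

Fix $q\in\mathbb Z$. For each $j$, at most $O(2^q/\delta_j)$ points $\beta\in\mathcal B_j$ have $2^q\le\Delta<2^{q+1}$. For such a point, $|w_{j\beta}|>x$ forces

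$$\delta_j\gtrsim R^{-3/5}x^{2/5}\max\{2^{4q/5},2^{6q/5}\}.$$

Summing the geometric series in $j$ gives $O(R^{3/5}x^{-2/5}2^{-|q|/5})$ such pairs $(j,\beta)$. Summing over $q$, we conclude that

$$\#\{(j,\beta):|w_{j\beta}|>x\}\lesssim R^{3/5}x^{-2/5},\qquad\sup|w_{j\beta}|\lesssim R^{3/2}.\tag{14}$$

**Step 3: selection of the neurons.** Insert the expansion of $\phi$ from Lemma 13 into Eq. (13). This gives the series

$$\widetilde F=\sum_{r\ge0}\sum_{j,\beta,k}z_{rj\beta k}\,\Psi_{j+r,\beta,k},\qquad z_{rj\beta k}=w_{j\beta}\,d_{rk}.$$

Lemma 13 gives $\sum_k|d_{rk}|^{2/5}\lesssim1$. For each fixed $r$, Eq. (14) then implies

$$\#\{|z|>x\}\lesssim R^{3/5}x^{-2/5},\qquad\sup|z|\lesssim R^{3/2}2^{-5r/2}.$$

Dyadic summation of the first bound gives $\sum_{|z|\le x}z^2\lesssim R^{3/5}x^{8/5}$. In particular, the sum of $z^2$ over all $r$ and all terms is $O(R^3)$.

Let $N$ consist of the terms with $|z|>R^{3/2}m^{-5/2}$. There are $O(m)$ such terms for each $r$, and none once $2^r$ exceeds a constant multiple of $m$. So $N$ has width $O(m\log m)$. For each $r$, the discarded coefficients satisfy

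$$\sum z^2\lesssim R^3\max\{m,2^r\}^{-4}.\tag{15}$$

**Step 4: the error is small.** The sets $\mathcal B_j$ are pairwise disjoint, so no atom occurs twice. For any integer $r_0\ge0$, the slopes that occur at level $l=j+r$ with $r\ge r_0$ lie in $2^{-l+r_0}(4R)^{-1}\mathbb Z$.

Lemma 14 therefore applies to the whole series with $B=4R$. So the series converges unconditionally, and $\widetilde F=F$ for $|y|\le R$. For the terms with $r\ge r_0=\lceil\log_2R\rceil$, the lemma applies with $B=4$. Treating $r<r_0$ and $r\ge r_0$ separately, Eq. (15) gives

$$\|\widetilde F-N\|_*^2\lesssim(R\log R+\log m)\,R^3m^{-4}\lesssim m^{-4}\log^{5/2}m.$$

For $|y|>R$ we have $e^{-y^2/2}\le m^{-5}e^{-y^2/4}$. Lemma 14 thus also gives $\|\widetilde F-F\|_*^2\lesssim m^{-5}R^4$. Taking $m$ to be a small constant multiple of $n/\log n$ proves (U$^{\rm b}$). □

### D.1 Technical Lemmas

**Lemma 13** *There are real numbers with $|d_{rk}|\lesssim2^{-5r/2}(1+2^{-r}|k|)^{-5}$ such that, in $L^2(\mathbb R)$,*

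$$\phi(t)=\sum_{r\ge0}\sum_{k\in\mathbb Z}d_{rk}\,2^{r/2}\Psi(2^rt-k).$$

**Proof.** Let $\eta=\phi''$, whose spectrum lies in $\{1/2\le|\xi|\le2\}$. Define

$$\widehat{\eta_0}=\frac{\widehat\eta}{(1-e^{-\mathrm i\xi})^3},\qquad\widehat{\eta_r}=\frac{\widehat\eta}{(1+e^{-\mathrm i2^{-r}\xi})^3}\quad(r\ge1).$$

The denominators are bounded away from zero on the spectrum, so the $\eta_r$ form a bounded family of real Schwartz functions. Put $d_{0k}=\eta_0(k)$, and $d_{rk}=(-1)^{k+1}2^{-5r/2}\eta_r(2^{-r}k)$ for $r\ge1$. These numbers satisfy the stated bound. The sum at level $r$ has $L^2$ norm $O(4^{-r})$, so the series converges.

Let $\mu_r$ be the measure with mass $2^{-r}\eta(2^{-r}k)$ at each point $2^{-r}k$. By the definition of $\eta_0$, the sum at level 0 has second derivative $\mu_0$. For $r\ge1$, the second derivative of the sum at level $r$ has mass $(-1)^{k+1}2^{-r}\eta(2^{-r}k)$ at $2^{-r}k$, so it equals $\mu_r-\mu_{r-1}$.

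Since $\mu_r\to\eta$ as distributions, the series differs from $\phi$ by an affine function. That function lies in $L^2$, so it is zero. □

**Lemma 14** *Let $B\ge1$. Consider distinct atoms such that, at each level $l$, different slopes are at least $2^{-l}/B$ apart. Then*

$$\iint\Big|\sum z_{l\beta k}\Psi_{l,\beta,k}\Big|^2e^{-y^2/4}\,ds\,dy\lesssim B\sum|z_{l\beta k}|^2.$$

**Proof.** It suffices to treat finite sums. Put $x_l=2^{-l}\xi$ and $Y_{l\beta}(x)=\sum_kz_{l\beta k}e^{-\mathrm ikx}$. The Fourier transform of the sum in $s$ is

$$\sum_l2^{-l/2}\widehat\Psi(x_l)\sum_\beta Y_{l\beta}(x_l)e^{-\mathrm i\xi\beta y}.$$

Since $\sum_l\min\{|x_l|,|x_l|^{-1}\}\lesssim1$, Cauchy–Schwarz bounds its squared modulus by a constant times

$$\sum_l2^{-l}\min\{|x_l|,|x_l|^{-3}\}\Big|\sum_\beta Y_{l\beta}(x_l)e^{-\mathrm i\xi\beta y}\Big|^2.$$

Under the weight $e^{-y^2/4}$, the exponentials have Gram matrix $2\sqrt\pi\,e^{-\xi^2(\beta-\beta')^2}$. At level $l$, its row sums are $O(1+B/|x_l|)$. Integration in $y$ therefore gives at most a constant times

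$$B\sum_{l,\beta}2^{-l}\min\{1,|x_l|^{-3}\}\,|Y_{l\beta}(x_l)|^2.$$

Integrate in $\xi$, and apply Parseval's identity on each period of $Y_{l\beta}$. □

## Appendix E. Proof of Theorem 4

**Proof.** By Lemma 8, it suffices to prove (L$^{\rm any}$) and (U$^{\rm any}$).

**Step 1: the lower bound.** Fix an odd nonlinear fan function $F$, and take $S$ and $\Gamma$ from Lemma 10. Let $N\in\mathcal N_n^{\rm any}$ have directions $\alpha_1,\dots,\alpha_n$, and put $K=\lceil4n\|\Gamma\|_\infty\rceil+\deg S+7$.

Let $\Pi$ be the orthogonal projection onto the vectors $z\in\mathbb C^K$ for which $\sum_az_ae^{\mathrm ia\alpha}$ vanishes at every $\alpha_i$ and $\alpha_i+\pi$. Define

$$V(\alpha)=\frac1K\sum_{a,a'=1}^K\Pi_{aa'}e^{\mathrm i(a-a')\alpha},\qquad P=S(\alpha)V(\alpha)\cdot\frac1K\sum_{k=K+1}^{2K}\sin(2kt).$$

Then $P$ is admissible and $0\le V\le1$. The mean of $V$ is $\mathrm{tr}(\Pi)/K\ge1-2n/K$.

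Since $\Phi_P(\alpha_i,\cdot)=0$ for all $i$, Lemma 9 gives $\int Ng_P=0$. It also gives $\|g_P\|^2\lesssim K^4$. By Lemma 10 and Eq. (5),

$$\Big|\int Fg_P\Big|=2\pi\Big|\int\Gamma V\,d\alpha\Big|\ge2\pi\Big(2\pi-\frac{4\pi n\|\Gamma\|_\infty}K\Big)\ge2\pi^2.$$

Hence $\int_{\mathbb D}(N-F)^2\gtrsim K^{-4}\asymp n^{-4}$. The Gaussian density is bounded below on $\mathbb D$, so (L$^{\rm any}$) follows.

**Step 2: a one-dimensional spline.** Let $F\in\{F_1,F_2\}$, and write $F_0(s)=F(s,1)=(as+a')\mathbb I(|s|\le1)$. Its Hilbert transform is

$$G(\beta)=\mathcal HF_0(\beta)=\frac1\pi\Big[(a\beta+a')\log\Big|\frac{\beta+1}{\beta-1}\Big|-2a\Big].$$

With $\Delta=\mathrm{dist}(\beta,\{\pm1\})$, we have $|G''|\lesssim\min\{\Delta^{-2},\Delta^{-3}\}$. Also $G=O(1/|\beta|)$ at infinity.

Fix a large integer $m$. For each integer $q$ with $|q|\le5\log_2m$, the set $\{2^q\le\Delta\le2^{q+1}\}$ consists of at most four intervals. Divide each into $m_q=\lceil m2^{-|q|/5}\rceil$ equal parts, and interpolate $G$ linearly. The squared $L^2$ error on this set is

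$$O(2^{-|q|}m_q^{-4})=O(2^{-|q|/5}m^{-4}).$$

Interpolate linearly across the two remaining bounded gaps. On the two unbounded pieces, go linearly to zero over unit length and stay there. These four pieces add $O(m^{-5}\log^2m)$.

We obtain a compactly supported spline $G_m=\sum_ia_i\tau(\cdot-\beta_i)$ with $O(m)$ knots and $\|G-G_m\|_2^2\lesssim m^{-4}$. Compact support gives $\sum a_i=\sum a_i\beta_i=0$.

**Step 3: the upper bound.** Two integrations by parts give $\mathcal HG_m=\pi^{-1}\sum a_i\rho(\cdot-\beta_i)$. Let

$$N(s,y)=-\frac1\pi\sum_ia_i\rho(s-\beta_iy).$$

Since $\rho(yx)=y\rho(x)+xy\log|y|$, the two vanishing sums imply $N(s,y)=-y\,(\mathcal HG_m)(s/y)$. The transform $\mathcal H$ is an isometry of $L^2(\mathbb R)$ with $\mathcal H^2=-I$. Therefore

$$\|N-F\|_*^2=\|G-G_m\|_2^2\int|y|^3e^{-y^2/2}\,dy\lesssim m^{-4}.$$

Taking $m\asymp n$ proves (U$^{\rm any}$). □

## Appendix F. Proof of Theorem 6

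**Proof.** Write $f$ as a finite sum of linear functions cut off to wedges of half-angle at most $\pi/4$. By Lemma 7, the sum of $f_{\rm e}$ and any linear function is a limit of bias-free networks of bounded width. This settles the case where $f_{\rm o}$ is linear.

Suppose $f_{\rm o}$ is nonlinear. The parity argument of Appendix B gives $L_n^0(f)\asymp1$. The other two lower bounds follow from $L_n^\bullet(f)\ge L_{2n}^\bullet(f_{\rm o})$ and (L$^\bullet$).

For the upper bounds, rotate each wedge and apply the first change of variables in the proof of Lemma 8. The odd part of that summand becomes a linear combination of $F_1$ and $F_2$. Apply (U$^\bullet$) to each summand and add the networks. Bounded values of $n$ are covered by monotonicity and by adjusting the constants.

Finally, $\max\{x_1,x_2,x_3\}$ is the sum of $(x_1+x_2+x_3)/3$ and a fan function of two orthonormal coordinates perpendicular to $(1,1,1)$. Its odd part is half the sum of the maximum and the minimum, which is nonlinear. The linear term costs two neurons, and the third coordinate is removed as in Lemma 8. □
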